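# Multiplicative Weights Converges in the Last Iterate without Optimism: A Sharp Threshold in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal randomized defenses against adversarial examples are mixed Nash equilibria of a zero-sum game. The FRAT algorithm seeks one by running multiplicative weights against a logit best response, and its guarantee concerns time averages. Multiplicative weights is known to cycle or diverge, so convergence of the strategies actually played is usually obtained by modifying the update. We show that no modification is needed. In every finite zero-sum game with losses in $[0,1]$, two players running plain anytime Hedge with learning rate $c/\sqrt t$ converge in the last iterate to the maximum-entropy equilibrium if $c<2$. For $c>2$, convergence fails in matching pennies. We place Hedge and the weight dynamics of FRAT at the two ends of a one-parameter family and find the exact threshold for every member. Convergence extends to follow-the-regularized-leader with any strongly convex regularizer in Lipschitz monotone games. With slightly smaller learning rates, it also holds under sampled and bandit feedback.

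## 1 Introduction

A classifier drawn at random from a mixture can resist adversarial examples better than any single model (Pinot et al. 2020). When the attacker also randomizes, the best mixture is part of a Mixed Nash Equilibrium (MNE) of a zero-sum game (Meunier et al. 2021). Xie et al. (2023) proposed Fully Randomized Adversarial Training (FRAT) to compute it. The defender updates its mixing weights multiplicatively, and the attacker plays a logit best response to the defender's past average. They bound the duality gap of the time averages of a continuous-time flow.

This leaves open whether the mixture that the algorithm currently holds becomes optimal. Existing theory suggests that it does not. In games with an interior equilibrium, regularized learning is recurrent in continuous time (Mertikopoulos, Papadimitriou, and Piliouras 2018) and moves away from equilibrium in discrete time (Bailey and Piliouras 2018). Last-iterate guarantees are therefore usually obtained by adding optimism, extra gradient steps, or perturbed payoffs.

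The attacker in FRAT falls outside these negative results. A logit response to an average is a multiplicative weights rule whose decreasing learning rate multiplies the *whole* history. The standard anytime version of Hedge has the same feature. We show that this rescaling damps the cycles, and we determine when the damping outweighs the expansion caused by discrete time. Our contributions are as follows.

1. We prove that Follow-the-Regularized-Leader (FTRL) with learning rate $c/\sqrt t$ converges in the last iterate in $L$-Lipschitz monotone games whenever $cL<1$ (Theorem 1). The regularizer may be any 1-strongly convex function in any norm, provided it is finite at some equilibrium. The equilibrium need not be unique or interior. For Hedge the condition is $c<2$, and the usual $O(\sqrt T)$ regret is retained.

2. We multiply the step size $\alpha$ and the temperature $\beta$ of FRAT's weight dynamics by $t^{-a}$, so that $a=0$ is FRAT and $a=1/2$ is anytime Hedge. The last iterate converges in every finite game if
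$$\alpha/\beta<2+4a,$$
and this threshold is exact for every $a\in[0,1/2]$ (Theorems 2 and 4). For $a>0$, the limit is an MNE of the unregularized game and the rate is polynomial.

3. We prove convergence under sampled and bandit feedback for learning rates $o(1/\sqrt t)$ (Theorem 3). This covers anytime Exp3 without added exploration. Under sampling, the rate $c/\sqrt t$ fails for every $c>0$.

## 2 Related Works

**Last-iterate convergence in zero-sum games.** Time averages of multiplicative weights approach equilibrium (Freund and Schapire 1999). Last-iterate convergence is known for its optimistic variant (Daskalakis and Panageas 2019; Wei et al. 2021; Orabona 2026). A recent preprint (arXiv:2612.48891) proves linear convergence of that variant without uniqueness. Explicit entropy regularization also works (Cen, Wei, and Chi 2021). These methods can be faster than ours, but they change the update. To our knowledge, convergence of plain Hedge in general zero-sum games was not known. The textbook rate $\sqrt{8\ln n/t}$ for $n$ actions (Cesa-Bianchi and Lugosi 2006) lies above our threshold for all $n\ge2$.

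**Smooth fictitious play and vanishing regularization.** At a fixed temperature, smooth fictitious play converges to a perturbed equilibrium (Hofbauer and Sandholm 2002). With a slowly vanishing temperature it has no regret (Benaïm and Faure 2013). It is known that dual averaging (Nesterov 2009) implicitly pulls its iterates towards the starting point (Fang et al. 2022). In the unconstrained Euclidean case it is an anchored gradient method, and such methods have last-iterate guarantees (Ryu, Yuan, and Yin 2019; Surina et al. 2026). These results and the continuous-time theory of Cominetti, Peypouquet, and Sorin (2008) are the closest precedents for Theorem 1. They rely on Hilbert space geometry.

Classical iterative regularization (Bakushinskii and Polyak 1974), with steps $\eta_t$ and regularization weights $\tau_t$, assumes $|\tau_{t+1}-\tau_t|=o(\eta_t\tau_t^2)$. This fails for FTRL with learning rate $t^{-b}$ for every $b\in(0,1)$. Our use of the current payoff to balance a potential is related to the modified energies of Bailey, Gidel, and Piliouras (2020) and Wibisono, Tao, and Piliouras (2022).

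**Learning from realized actions.** Muthukumar, Phade, and Sahai (2020) rule out almost sure convergence for a class of algorithms with optimal regret that observe sampled actions. Theorem 4(ii) is a version of their obstruction, and Theorem 3 is a converse. Bandit algorithms designed for last-iterate convergence have explicit rates (Cai et al. 2023; Hait et al. 2026, with observed opponent actions). For an unmodified bandit algorithm, Ito et al. (2025) treat games whose equilibrium is unique and pure.

## 3 Problem Setting and Algorithm

### 3.1 Problem Setting

The defender chooses a model $\theta\in\Theta$. For each of $N$ data points, the attacker chooses $x\in\mathbb B_i$, which causes a measurable loss $\ell_i(\theta,x)\in[0,1]$. These spaces are standard Borel and carry reference probability measures $\pi$ and $\pi_i'$, of full support when the space is finite. Randomized strategies are probability measures $\mu\ll\pi$ and tuples $\nu=(\nu_1,\dots,\nu_N)$ with $\nu_i\ll\pi'_i$. The game is
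$$\min_\mu\max_\nu\ \mathcal L(\mu,\nu):=\frac1N\sum_{i=1}^N\mathbb E_{\theta\sim\mu,\,x\sim\nu_i}\,\ell_i(\theta,x).\tag{1}$$
We extend $\mathcal L$ and $\ell_i$ bilinearly to signed measures. The game is *finite* if all the spaces are finite. Finite games with $N=1$ are exactly the matrix games with entries in $[0,1]$.

We write $\|\mu\|$ for the $L^1$ norm and set $\|\nu\|^2=\frac1N\sum_i\|\nu_i\|^2$. Divergences, variances and covariances of the attacker are likewise averaged over $i$. Since the losses lie in $[0,1]$,
$$|\mathcal L(\theta,\nu-\hat\nu)|\le\tfrac12\|\nu-\hat\nu\|,\qquad|\ell_i(\mu-\hat\mu,x)|\le\tfrac12\|\mu-\hat\mu\|.\tag{2}$$

**Entropy regularization.** Let $h(\mu)=\mathrm{KL}(\mu\|\pi)$ and $h'(\nu)=\mathrm{KL}(\nu\|\pi')$, where the prime marks the attacker. Both functions are 1-strongly convex by Pinsker's inequality. The regularized game is
$$\min_\mu\max_\nu\ \mathcal L(\mu,\nu)-\beta h'(\nu).\tag{3}$$
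In either game, if some MNE has finite $h$ and $h'$, then a unique MNE minimizes both. We call it the *maximum-entropy MNE*.

### 3.2 The Algorithm

**A family of weight dynamics.** Fix $\alpha,\beta>0$ and $a\in[0,1/2]$, and let
$$\lambda_t=t^a/\alpha,\qquad\lambda'_t=\beta t^{1-a}.$$
The first moves $\mu_0,\nu_0$ are arbitrary. For $t\ge1$, the players simultaneously choose
$$\mu_t\propto\pi\exp\Big(-\frac1{\lambda_t}\sum_{s<t}\mathcal L(\cdot,\nu_s)\Big),\qquad\nu_{t,i}\propto\pi_i'\exp\Big(\frac1{\lambda'_t}\sum_{s<t}\ell_i(\mu_s,\cdot)\Big).\tag{4}$$
Thus $\nu_t$ is the logit best response at temperature $\beta t^{-a}$ to $\bar\mu_t=\frac1t\sum_{s<t}\mu_s$. We define $\bar\nu_t$ in the same way.

For $a=0$, (4) is FRAT with fixed model parameters and exact logit responses. For $a=1/2$ and $\alpha=1/\beta=c$, both players run Hedge with learning rate $c/\sqrt t$.

**General regularizers.** Let $\mathcal Z$ be a convex set of strategy profiles, and let $F(z)$ collect the players' loss gradients. An *equilibrium* is a point $z^*$ with $\langle F(z^*),z-z^*\rangle\ge0$ for all $z\in\mathcal Z$. Given a regularizer $H$, weights $\lambda_t>0$ and any $z_0\in\mathcal Z$, FTRL plays
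$$z_t=\arg\min_{z\in\mathcal Z}\Psi_t(z),\qquad\Psi_t(z)=\sum_{s<t}\langle g_s,z\rangle+\lambda_tH(z),\qquad t\ge1,\tag{5}$$
where $g_s$ is $F(z_s)$ or an estimate of it. We set $\lambda_0=0$ and $\tau_t=\lambda_t-\lambda_{t-1}$, and define $\tau'_t$ from $\lambda'_t$ in the same way.

## 4 Analysis

This section states the results, and the Appendix contains the proofs. For (5) we use three assumptions.

**Assumption 1.** $\mathcal Z$ is a closed, bounded, convex subset of a separable Banach space. The map $F$ is $L$-Lipschitz into the dual space and monotone, that is, $\langle F(z)-F(u),z-u\rangle\ge0$.

**Assumption 2.** $H:\mathcal Z\to[0,\infty]$ is lower semicontinuous and 1-strongly convex. It is finite on a dense set and at some equilibrium.

**Assumption 3.** $\lambda_t\to\infty$, and $\tau_t$ is positive, nonincreasing, and tends to $0$.

By Minty's lemma, $z$ is an equilibrium if and only if $\langle F(u),z-u\rangle\le0$ for all $u\in\mathcal Z$. The equilibria therefore form a closed convex set, on which $H$ has a unique minimizer $z^*$.

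### 4.1 Convergence in Monotone Games

Define
$$D_t(u)=\frac{\Psi_t(u)-\Psi_t(z_t)}{\lambda_t},\qquad d_t=\langle g_t,z_t-z_{t+1}\rangle-\lambda_tD_t(z_{t+1}),$$
with $\lambda_0D_0=0$. For relative entropy, $D_t(u)=\mathrm{KL}(u\|z_t)$. The first lemma is the standard FTRL identity.

**Lemma 1.** *For any $g_t$, any positive $\lambda_1,\lambda_2,\dots$, any $t\ge0$, and any $u$ with $H(u)<\infty$,*
$$\lambda_{t+1}D_{t+1}(u)-\lambda_tD_t(u)+\langle g_t,z_t-u\rangle=d_t-\tau_{t+1}\big(H(z_{t+1})-H(u)\big).$$
*For $t\ge1$, we also have $D_t(u)\ge\frac12\|u-z_t\|^2$ and $d_t\le\|g_t\|_*^2/(2\lambda_t)$.*

Regret analyses discard the term $H(z_{t+1})$. The difference $H(z_t)-H(z^*)$ can have either sign, but the next lemma shows that on average it acts as strong monotonicity would.

**Lemma 2.** *Under Assumptions 1–3, let $(z_t)$ be any sequence in $\mathcal Z$ with $\sum_{t=1}^T\langle F(u),z_t-u\rangle\le o(T)$ for each $u$ in a dense subset of $\mathcal Z$. Then*
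$$\sum_{t=1}^T\tau_t\big(H(z_t)-H(z^*)\big)\ge\frac12\sum_{t=1}^T\tau_t\|z_t-z^*\|^2-o(\lambda_T).$$

The two lemmas give our first theorem.

**Theorem 1.** *Under Assumptions 1–3, run (5) with $g_t=F(z_t)$. If $\liminf_t2\lambda_t\tau_t>L^2$, then $D_t(z^*)\to0$ and $\|z_t-z^*\|\to0$. For $\lambda_t=\sqrt t/c$, the condition is $cL<1$.*

Theorem 1 covers smooth convex-concave games and zero-sum polymatrix games. For game (1), with possibly continuous action spaces, it gives the following.

**Corollary 1.** *Suppose that (1) has an MNE with finite $h$ and $h'$, as every finite game does. If $a=1/2$ and $\alpha/\beta<4$, then (4) satisfies $\mathrm{KL}(\mu^*\|\mu_t)+\mathrm{KL}(\nu^*\|\nu_t)\to0$, where $(\mu^*,\nu^*)$ is the maximum-entropy MNE.*

The entropy hypothesis is necessary for this conclusion, because $\mu_t$ and $\nu_t$ have bounded log-densities for each $t\ge1$.

### 4.2 The Threshold from FRAT to Hedge

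For $a<1/2$, the players learn on different time scales and Theorem 1 does not apply. Given an MNE $(\mu^*,\nu^*)$ of (1) with finite entropies, let $\sigma_t=\mathcal L(\mu_t,\nu^*)-\mathcal L(\mu^*,\nu_t)\ge0$. We use the potential
$$\mathcal R_t=\lambda_t\mathrm{KL}(\mu^*\|\mu_t)+\lambda'_t\mathrm{KL}(\nu^*\|\nu_t)+\sum_{s<t}\sigma_s.$$
Let $\mu_t^+\propto\mu_te^{-\mathcal L(\cdot,\nu_t)/\lambda_t}$ and $\nu^+_{t,i}\propto\nu_{t,i}e^{\ell_i(\mu_t,\cdot)/\lambda_t'}$ be the updates at frozen learning rates. Put $\delta_t=\lambda_t\mathrm{KL}(\mu_t\|\mu_t^+)$ and $\delta'_t=\lambda'_t\mathrm{KL}(\nu_t\|\nu_t^+)$. The Gibbs variational principle gives
$$\delta_t=\max_\mu\{\mathcal L(\mu_t-\mu,\nu_t)-\lambda_t\mathrm{KL}(\mu\|\mu_t)\},\tag{6}$$
with maximizer $\mu_t^+$, and similarly for $\delta_t'$. Applying Lemma 1 to each player and adding, we obtain for $t\ge1$
$$\mathcal R_{t+1}-\mathcal R_t\le\delta_t+\delta_t'-\Gamma_{t+1},\tag{7}$$
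where $\Gamma_t=\tau_t(h(\mu_t)-h(\mu^*))+\tau'_t(h'(\nu_t)-h'(\nu^*))$.

In the next two lemmas, the game is finite, $a>0$, and $(\mu^*,\nu^*)$ is the maximum-entropy MNE. Let $k=\alpha/(4\beta)$, so that $4k\lambda_t\lambda_t'=t$, and let
$$I_T=\sum_{t=1}^{T-1}\frac{\lambda_t}t\|\mu_t-\mu^*\|^2,\quad J_T=\sum_{t=1}^{T-1}\frac{\lambda'_t}t\|\nu_t-\nu^*\|^2,\quad S_T=\sum_{t=1}^{T-1}\frac{\mathcal R_t}t.$$
Pinsker's inequality gives $I_T+J_T\le2S_T$. For $\epsilon\in(0,a)$, write $\mathrm{err}_T=C\epsilon(\mathcal R_T+S_T)+C_\epsilon T^\epsilon$. The constants may depend on the game, the parameters and the first moves, but $C$ does not depend on $\epsilon$.

**Lemma 3.** $\sum_{t=1}^{T-1}(\delta_t+\delta_t')\le k\min\{I_T,J_T\}+\mathrm{err}_T$.

**Lemma 4.** $\sum_{t=2}^T\Gamma_t\ge\frac a2I_T+\frac{1-a}2J_T-\mathrm{err}_T$.

The minimum in Lemma 3 is what makes the threshold exact. The defender's steps lower the payoff and the attacker's steps raise it. Since the payoff is bounded, the two discretization errors balance, and both can be charged to either player.

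**Theorem 2.** *Run (4) with $\alpha/\beta<2+4a$.*

*(i) Let $0<a\le1/2$, let the game be finite, and let $(\mu^*,\nu^*)$ be the maximum-entropy MNE of (1). Then*
$$t^a\,\mathrm{KL}(\mu^*\|\mu_t)+t^{1-a}\,\mathrm{KL}(\nu^*\|\nu_t)\le t^{\kappa+o(1)},\qquad\kappa=\max\Big\{\frac\alpha{4\beta}-\frac12,\,0\Big\}.$$
*Since $\kappa<a$, both divergences tend to $0$.*

*(ii) Let $a=0$ and let $\Theta$ be finite, with arbitrary $\mathbb B_i$. Let $(\mu^*,\nu^*)$ be the maximum-entropy MNE of (3). Then $\mathrm{KL}(\mu^*\|\mu_t)\to0$ and $\mathrm{KL}(\nu^*\|\nu_t)=o(1/t)$.*

In part (ii), the defender runs multiplicative weights with a constant step, and all the damping comes from the attacker.

### 4.3 Sampled and Bandit Feedback

Call the feedback *unbiased* if, given the past, $\langle g_t,z-u\rangle$ has mean $\langle F(z_t),z-u\rangle$ for all $z,u\in\mathcal Z$. We consider two kinds.

- **Bounded feedback** is unbiased, with $\|g_t\|_*$ bounded by a constant. An example is to replace each $\nu_{t,i}$ in the defender's update by one sampled attack, as FRAT does.
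- **Exp3 feedback** (Auer et al. 2002) applies to matrix games, with $H=h+h'$ and $z_0$ of full support. The players draw $\theta_t\sim\mu_t$ and $x_t\sim\nu_t$ independently. They use the loss estimates $\ell(\theta_t,x_t)\mathbf 1_{\theta_t}/\mu_t(\theta_t)$ and $(1-\ell(\theta_t,x_t))\mathbf 1_{x_t}/\nu_t(x_t)$.

**Theorem 3.** *Under Assumptions 1–3, run (5) with $\lambda_t/\sqrt t\to\infty$. With bounded or Exp3 feedback, $\mathbb E D_t(z^*)\to0$, and hence $\mathbb E\|z_t-z^*\|^2\to0$. With bounded feedback and $\lambda_t/\sqrt{t\log\log t}\to\infty$, we also have $z_t\to z^*$ almost surely.*

For example, both conclusions hold for $\lambda_t=t^b$ with $1/2<b<1$.

### 4.4 Sharpness

**Theorem 4.** *Consider matching pennies: $N=1$, $\Theta=\mathbb B_1=\{\pm1\}$, and $\ell(\theta,x)=(1+\theta x)/2$, with uniform reference measures.*

*(i) Let $a\in[0,1/2]$, and suppose the first moves are not both uniform. If $\alpha/\beta>2+4a$, then (4) does not converge. If $2\le\alpha/\beta<2+4a$, then the exponent $\kappa$ in Theorem 2(i) is attained.*

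*(ii) Suppose each player runs Hedge with rate $c/\sqrt t$ on sampled actions of the other. For every $c>0$, the strategies do not converge in probability to the MNE.*

Part (i) with $a=1/2$ shows that the constant in Theorem 1 is also optimal.

## 5 Conclusion

A decreasing learning rate applied to the whole history makes regularized learning converge in the last iterate, below an exact threshold. This holds for Hedge, for general FTRL, and for the weight dynamics of FRAT. Our analysis does not cover the motion of model parameters in FRAT, games whose equilibria all have infinite relative entropy, or the boundary case $\alpha/\beta=2+4a$. The constants in our rates depend on the game.

## Appendix: Deferred Proofs

### A.1 Proof of Lemma 1

Evaluate $\Psi_{t+1}=\Psi_t+\langle g_t,\cdot\rangle+\tau_{t+1}H$ at $u$ and at $z_{t+1}$, and subtract. This gives the identity. The function $\Psi_t/\lambda_t$ is 1-strongly convex with minimizer $z_t$, so $D_t(u)\ge\frac12\|u-z_t\|^2$. With $r=\|z_{t+1}-z_t\|$, it follows that $d_t\le\|g_t\|_*r-\lambda_tr^2/2\le\|g_t\|_*^2/(2\lambda_t)$. ∎

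Summing the identity gives
$$\lambda_TD_T(u)+\sum_{t<T}\langle g_t,z_t-u\rangle=\sum_{t<T}d_t-\sum_{t=1}^T\tau_t\big(H(z_t)-H(u)\big).\tag{8}$$

### A.2 Proof of Lemma 2

Let $\mathcal U$ be the dense subset. We first claim that for any sequence $(y_n)$ in $\mathcal Z$,
$$\limsup_n\langle F(u),y_n-u\rangle\le0\ \text{ for all }u\in\mathcal U\quad\Longrightarrow\quad\liminf_nH(y_n)\ge H(z^*).\tag{9}$$
Otherwise, pass to a subsequence with $H(y_n)\le b<H(z^*)$. Let $\mathcal C_n=\mathrm{conv}\{y_j:j\ge n\}$ and $m_n=\inf_{\mathcal C_n}H$. The numbers $m_n$ increase to a limit at most $b$. Choose $v_n\in\mathcal C_n$ with $H(v_n)\le m_n+1/n$. For $j\ge n$, the midpoint of $v_n$ and $v_j$ lies in $\mathcal C_n$, so
$$\tfrac18\|v_n-v_j\|^2\le\tfrac12\big(H(v_n)+H(v_j)\big)-m_n\to0.$$
Thus $v_n$ converges to some $v\in\mathcal Z$ with $H(v)\le b$. We have $\langle F(u),v-u\rangle\le0$ for $u\in\mathcal U$, and by continuity for all $u\in\mathcal Z$. So $v$ is an equilibrium with $H(v)<H(z^*)$. This contradiction proves (9).

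For $\epsilon\in(0,1)$, define the convex function
$$\psi_\epsilon(z)=\epsilon^{-1}\big[H(z^*+\epsilon(z-z^*))-H(z^*)\big].$$
Strong convexity gives
$$H(z)-H(z^*)\ge\psi_\epsilon(z)+\tfrac{1-\epsilon}2\|z-z^*\|^2.\tag{10}$$

Let $\tilde z_T=\lambda_T^{-1}\sum_{t=1}^T\tau_tz_t$. For $u\in\mathcal U$ and $\gamma>0$, the partial sums of $\langle F(u),z_t-u\rangle-\gamma$ are bounded above. Since $\tau_t$ is positive and nonincreasing, Abel summation shows that the $\tau$-weighted partial sums are also bounded above. Hence $\limsup_T\langle F(u),\tilde z_T-u\rangle\le0$.

By Minty's lemma, the same holds for $z^*+\epsilon(\tilde z_T-z^*)$. Jensen's inequality and (9) then give
$$\sum_{t=1}^T\tau_t\psi_\epsilon(z_t)\ge\lambda_T\psi_\epsilon(\tilde z_T)\ge-o(\lambda_T).$$
Combine this with (10). Since $\mathcal Z$ is bounded and $\epsilon$ is arbitrary, the lemma follows. ∎

### A.3 Proof of Theorem 1 and Corollary 1

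The map $F$ is bounded, so $\sum_{t<T}d_t\le o(T)$. If $H(u)<\infty$, then monotonicity, (8) and $H\ge0$ give
$$\sum_{t<T}\langle F(u),z_t-u\rangle\le\lambda_TH(u)+o(T)=o(T).$$
So Lemma 2 applies. Let $e_t=\|z_t-z^*\|^2$. We have
$$\langle F(z_t),z_{t+1}-z^*\rangle=\langle F(z^*),z_{t+1}-z^*\rangle+\langle F(z_t)-F(z^*),z_t-z^*\rangle+\langle F(z_t)-F(z^*),z_{t+1}-z_t\rangle.$$
The first two terms are nonnegative. With $r=\|z_{t+1}-z_t\|$, it follows for $t\ge1$ that
$$d_t-\langle g_t,z_t-z^*\rangle\le L\sqrt{e_t}\,r-\frac{\lambda_t}2r^2\le\frac{L^2e_t}{2\lambda_t}.$$

By hypothesis, there is $\rho\in(1/2,1)$ with $L^2/(2\lambda_t)\le\rho\tau_t$ for all large $t$. Now (8) with $u=z^*$ and Lemma 2 yield
$$\frac{e_T}2\le D_T(z^*)\le\Big(\rho-\frac12\Big)\frac1{\lambda_T}\sum_{t=1}^T\tau_te_t+o(1).$$
The finite number $\bar e=\limsup_te_t$ therefore satisfies $\bar e\le(2\rho-1)\bar e$. Hence $\bar e=0$, and the same display gives $D_T(z^*)\to0$. This proves Theorem 1.

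For Corollary 1, let $\mathcal Z$ be the set of profiles of densities, and take
$$\|(\mu,\nu)\|^2=\|\mu\|^2/\alpha+\beta\|\nu\|^2,\qquad H=h/\alpha+\beta h'.$$
Let $\mathcal L_0$ be defined by the losses $\ell_i-\frac12$, and put $\langle F(\mu,\nu),(\hat\mu,\hat\nu)\rangle=\mathcal L_0(\hat\mu,\nu)-\mathcal L_0(\mu,\hat\nu)$. This operator is skew-symmetric, hence monotone, and its equilibria are the MNE.

Since $|\mathcal L_0(\mu,\nu)|\le\frac12\|\mu\|\|\nu\|$ for signed measures, the Cauchy–Schwarz inequality allows $L^2=\alpha/(4\beta)$. Relative entropy is lower semicontinuous in $L^1$ and finite on bounded densities, so Assumption 2 holds. Finally, (5) with weight $\sqrt t$ is (4) with $a=1/2$, and the condition of Theorem 1 is $L^2<1$. ∎

### A.4 Proof of Lemma 3

We first record elementary facts about exponential tilts. Let $\rho$ be a probability measure, $|f|\le1$, $s\ge0$, $\rho_s\propto\rho e^{sf}$, and $\Lambda(s)=\log\mathbb E_\rho e^{sf}$. Then $\dot\Lambda(s)=\mathbb E_{\rho_s}f$ and $\ddot\Lambda(s)=\mathrm{Var}_{\rho_s}f$. Since $e^{-2s}\le d\rho_s/d\rho\le e^{2s}$,
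$$e^{-2s}\mathrm{Var}_\rho f\le\ddot\Lambda(s)\le e^{2s}\mathrm{Var}_\rho f,\qquad|\Lambda^{(3)}(s)|\le8e^{2s}\mathbb E_\rho|f|^3.\tag{11}$$
Moreover,
$$\mathrm{KL}(\rho\|\rho_s)=\int_0^s(s-r)\ddot\Lambda(r)\,dr,\qquad\mathrm{KL}(\rho_s\|\rho)=\int_0^sr\ddot\Lambda(r)\,dr.\tag{12}$$

Define
$$w_t=\mathcal L(\mu_t,\nu_t),\qquad V_t=\frac{\mathrm{Var}_{\mu_t}\mathcal L(\cdot,\nu_t)}{\lambda_t},\qquad V'_t=\frac{\mathrm{Var}_{\nu_t}\ell(\mu_t,\cdot)}{\lambda'_t}.$$
Since $\lambda_t,\lambda_t'\to\infty$, (11) and (12) give
$$\delta_t=(\tfrac12+o(1))V_t,\qquad\mathcal L(\mu_t^+-\mu_t,\nu_t)=-(1+o(1))V_t,$$
$$\delta'_t=(\tfrac12+o(1))V'_t,\qquad\mathcal L(\mu_t,\nu_t^+-\nu_t)=(1+o(1))V'_t.$$
The cross term $\mathcal L(\mu_t^+-\mu_t,\nu_t^+-\nu_t)$ is $O(1/(\lambda_t\lambda_t'))=O(1/t)$.

The measures $\mu_t^+$ and $\mu_{t+1}$ belong to one family $\mu\propto\pi e^{-\eta f}$, at $\eta=1/\lambda_t$ and $\eta=1/\lambda_{t+1}$. Along this family,
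$$\eta\,\partial_\eta\mu(\theta)=\mu(\theta)\Big(\log\frac{\mu(\theta)}{\pi(\theta)}-h(\mu)\Big),$$
which is bounded independently of $f$ because $\Theta$ is finite. Hence $\|\mu_{t+1}-\mu_t^+\|=O(1/t)$, and likewise for the attacker. Altogether,
$$w_{t+1}-w_t=(1+o(1))V_t'-(1+o(1))V_t+O(1/t).$$

The payoff $w_t$ is bounded. So for each $\gamma>0$, with sums over $1\le t<T$,
$$\Big|\sum V_t-\sum V_t'\Big|\le\gamma\sum(V_t+V_t')+C_\gamma\log T.$$
Choosing $\gamma$ small in terms of $\epsilon$ gives
$$\sum(\delta_t+\delta_t')\le(1+\epsilon)\min\Big\{\sum V_t,\sum V'_t\Big\}+C_\epsilon\log T.\tag{13}$$

Let $\mathcal L^*$ be the value of the game. The function $\mathcal L(\cdot,\nu^*)-\mathcal L^*$ lies in $[0,1]$ and has $\mu_t$-mean at most $\sigma_t$, so its variance is at most $\sigma_t$. The same holds for $\max_x\ell_i(\mu^*,x)-\ell_i(\mu^*,\cdot)$ under $\nu_{t,i}$, after averaging over $i$. By (2) and the triangle inequality for standard deviations,
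$$\sqrt{\lambda_tV_t}\le\tfrac12\|\nu_t-\nu^*\|+\sqrt{\sigma_t},\qquad\sqrt{\lambda'_tV'_t}\le\tfrac12\|\mu_t-\mu^*\|+\sqrt{\sigma_t}.\tag{14}$$
Using $1/(4\lambda_t)=k\lambda_t'/t$, we get
$$V_t\le(1+\epsilon)k\frac{\lambda_t'}t\|\nu_t-\nu^*\|^2+\frac{1+1/\epsilon}{\lambda_t}\sigma_t.$$
The coefficient of $\sigma_t$ is eventually below $\epsilon$, and $\sum_{t<T}\sigma_t\le\mathcal R_T$. Thus $\sum V_t\le(1+\epsilon)kJ_T+\epsilon\mathcal R_T+C_\epsilon$. In the same way, $\sum V'_t\le(1+\epsilon)kI_T+\epsilon\mathcal R_T+C_\epsilon$. Substitute these bounds into (13) and use $I_T+J_T\le2S_T$. ∎

### A.5 Proof of Lemma 4

Let $\phi(\nu)=\mathcal L^*-\min_\theta\mathcal L(\theta,\nu)\ge0$. This function is convex and piecewise linear on a polytope, and it vanishes exactly at the attacker's optimal strategies. Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence every $\nu$ is within distance $C\phi(\nu)$ of an optimal strategy.

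On the polytope, $h'$ is Hölder continuous with exponent $1-\epsilon$, and $\nu^*$ minimizes it among optimal strategies. Therefore
$$h'(\nu)\ge h'(\nu^*)-C_\epsilon\phi(\nu)^{1-\epsilon}.$$
Define $\psi_\epsilon$ as in Section A.2, using $h'$ and $\nu^*$. Since $\phi(\nu^*+\epsilon(\nu-\nu^*))\le\phi(\nu)$, we have $\psi_\epsilon\ge-C_\epsilon\phi^{1-\epsilon}$.

Next we bound $\phi(\bar\nu_t)$. Let $\Psi_t=t\mathcal L(\cdot,\bar\nu_t)+\lambda_th$ be the defender's objective. Comparing its minimum with its value at a pure best response gives
$$\lambda_t\mathrm{KL}(\mu^*\|\mu_t)=\Psi_t(\mu^*)-\min\Psi_t\ge t\mathcal L(\mu^*,\bar\nu_t)-t\min_\theta\mathcal L(\theta,\bar\nu_t)-C\lambda_t.$$
Also $\sum_{s<t}\sigma_s\ge t(\mathcal L^*-\mathcal L(\mu^*,\bar\nu_t))$. Adding the two inequalities gives $t\phi(\bar\nu_t)\le\mathcal R_t+C\lambda_t$.

The function $\psi_\epsilon$ is bounded and convex, and $t\phi^{1-\epsilon}\le t^\epsilon(1+t\phi)$. Hence
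$$G_t:=\sum_{s=2}^t\psi_\epsilon(\nu_s)\ge t\psi_\epsilon(\bar\nu_t)-C_\epsilon\ge-C_\epsilon t^\epsilon(\lambda_t+\mathcal R_t).$$
We have $\tau'_t=O(t^{-a})$ and $0\le\tau'_t-\tau'_{t+1}=O(t^{-1-a})$. Abel summation gives
$$\begin{aligned}\sum_{t=2}^T\tau_t'\psi_\epsilon(\nu_t)&=\tau'_TG_T+\sum_{t=2}^{T-1}(\tau'_t-\tau'_{t+1})G_t\\&\ge-C_\epsilon\Big(T^\epsilon+T^{\epsilon-a}\mathcal R_T+\sum_{t=1}^{T-1}t^{\epsilon-a}\frac{\mathcal R_t}t\Big)\ge-\mathrm{err}_T.\end{aligned}$$
The last step uses $\epsilon<a$ and absorbs finitely many terms into the constant. By concavity, $\tau'_t\ge(1-a)\lambda_t'/t$. Together with (10), this yields
$$\sum_{t=2}^T\tau_t'\big(h'(\nu_t)-h'(\nu^*)\big)\ge\frac{1-a}2J_T-\mathrm{err}_T.$$

For the defender, use $\phi(\mu)=\max_\nu\mathcal L(\mu,\nu)-\mathcal L^*$. The same argument gives $G_t\ge-C_\epsilon t^\epsilon(\lambda'_t+\mathcal R_t)$. Now $\tau_t\lambda_t'=O(1)$, $\tau_t=O(t^{a-1})=O(t^{-a})$, and $0\le\tau_t-\tau_{t+1}=O(\tau_t/t)$. The Abel sum therefore obeys the same bound. Since $\tau_t\ge a\lambda_t/t$, the defender contributes at least $\frac a2I_T-\mathrm{err}_T$. ∎

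### A.6 Proof of Theorem 2

**Part (i).** Since $k\le\frac12+\kappa$,
$$k\min\{I_T,J_T\}\le\frac a2I_T+\frac{1-a}2J_T+\frac\kappa2(I_T+J_T).$$
Summing (7) and applying Lemmas 3 and 4 gives
$$(1-C\epsilon)\mathcal R_T\le(\kappa+C\epsilon)\sum_{t=1}^{T-1}\frac{\mathcal R_t}t+C_\epsilon T^\epsilon.$$
Given $r>\kappa$, choose $\epsilon<\min\{a,r\}$ so small that $C\epsilon<1$ and $(\kappa+C\epsilon)/(1-C\epsilon)<r$. Since $\sum_{t=1}^{T-1}t^{r-1}\le T^r/r$, induction gives $\mathcal R_T\le BT^r$ for a large enough constant $B$. Hence $\mathcal R_T\le T^{\kappa+o(1)}$.

**Part (ii).** The function $\mu\mapsto\max_\nu\{\mathcal L(\mu,\nu)-\beta h'(\nu)\}$ is smooth and convex on the simplex. By first-order optimality, any minimizer together with its logit response is an MNE of (3). Let $(\mu^*,\nu^*)$ be *any* MNE of (3), so that $\nu_i^*\propto\pi'_ie^{\ell_i(\mu^*,\cdot)/\beta}$.

Replace the losses by $\tilde\ell_i(\theta,x)=\ell_i(\theta,x)-\ell_i(\mu^*,x)\in[-1,1]$, and the attacker's reference measure by $\nu^*$. Since $\lambda_t'=\beta t$, the iterates (4) do not change. The pair $(\mu^*,\nu^*)$ is an MNE of the unregularized game $\tilde{\mathcal L}$, and $\tilde{\mathcal L}(\mu^*,\cdot)=0$.

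For the rest of the proof, $\sigma_t,\mathcal R_t,\delta_t,\delta_t',V_t,V'_t,w_t$ refer to this game. In particular, $\sigma_t=\tilde{\mathcal L}(\mu_t,\nu^*)$. With $K_t=\mathrm{KL}(\nu_t\|\nu^*)$, inequality (7) reads
$$\mathcal R_{t+1}-\mathcal R_t\le\delta_t+\delta_t'-\beta K_{t+1}.\tag{15}$$
The measure $\nu_t$ is the tilt of $\nu^*$ by $\tilde\ell(\bar\mu_t,\cdot)/\beta$. By (11) and (12), the three quantities $K_t$, $\mathrm{KL}(\nu^*\|\nu_t)$ and $\mathrm{Var}_{\nu_t}\tilde\ell(\bar\mu_t,\cdot)$ are within constant factors of one another.

*Step 1: the attacker converges.* Here $\mu_{t+1}=\mu_t^+$. With $r=\|\mu_{t+1}-\mu_t\|$, (6), (2) and Pinsker's inequality give
$$\delta_t\le\sigma_t-\sigma_{t+1}+\frac r2\|\nu_t-\nu^*\|-\frac{r^2}{2\alpha}\le\sigma_t-\sigma_{t+1}+\frac\alpha4K_t.$$
Also $\delta_t'=O(1/t)$. Summing (15) gives $\mathcal R_t=O(\log t)$, so $K_t=O(\log t/t)$.

Let $f_t=\tilde{\mathcal L}(\cdot,\nu_t)$ and $\Theta^*=\{\theta:\tilde{\mathcal L}(\theta,\nu^*)=0\}$, which is nonempty. On $\Theta^*$ we have $|f_t|=O(\sqrt{K_t})$. Outside $\Theta^*$, $f_t$ has a positive limit, so $\mu_t(\Theta\setminus\Theta^*)$ and $\sigma_t$ decay exponentially. Thus
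$$\mathbb E_{\mu_t}|f_t|^j=O\big((\log t/t)^{j/2}\big),\qquad j=1,3.\tag{16}$$

*Step 2: the errors are summable.* Write $\simeq$ for equality up to an absolutely summable sequence. By (11), (12) and (16),
$$\delta_t\simeq V_t/2,\qquad\delta_t'\simeq V_t'/2,\qquad\tilde{\mathcal L}(\mu_{t+1}-\mu_t,\nu_t)\simeq-V_t.$$
The measure $\nu_{t+1}$ is the tilt of $\nu_t$ by $\tilde\ell(\mu_t-\bar\mu_t,\cdot)/(\beta(t+1))$. Therefore
$$\begin{aligned}\tilde{\mathcal L}(\mu_t,\nu_{t+1}-\nu_t)&=\frac{\mathrm{Cov}_{\nu_t}\big(\tilde\ell(\mu_t,\cdot),\tilde\ell(\mu_t-\bar\mu_t,\cdot)\big)}{\beta(t+1)}+O(t^{-2})\\&=V_t'+O\big(\sqrt{K_t}/t+t^{-2}\big)\simeq V_t'.\end{aligned}$$
The cross term $\tilde{\mathcal L}(\mu_{t+1}-\mu_t,\nu_{t+1}-\nu_t)$ is $O(\mathbb E_{\mu_t}|f_t|/t)$, which is summable. So $w_{t+1}-w_t\simeq V_t'-V_t$, and the partial sums of $V_t$ and $V_t'$ differ by $O(1)$.

The first inequality in (14) still holds, because recentering changes the defender's loss vector by a constant. It shows that $V_t\le\alpha K_t/2$ up to a summable term. Summing (15) now gives
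$$0\le\mathcal R_T\le O(1)-\Big(\beta-\frac\alpha2\Big)\sum_{t=1}^{T-1}K_t.$$
As $\alpha<2\beta$, the sequence $K_t$ is summable, and hence so are $V_t,V_t',\delta_t,\delta_t'$. By (15), the nonnegative sequence $\mathcal R_t$ converges. Since $\sigma_t$ is summable, we have shown that for every MNE of (3),
$$\alpha^{-1}\mathrm{KL}(\mu^*\|\mu_t)+\beta t\,\mathrm{KL}(\nu^*\|\nu_t)\quad\text{converges}.\tag{17}$$

*Step 3: the defender converges.* By summability, there is a subsequence along which $t(K_t+V_t')\to0$ and $\mu_t\to\mu^\infty$. Then $\mathrm{Var}_{\nu^*}\tilde\ell(\mu^\infty,\cdot)=0$ and $\tilde{\mathcal L}(\mu^\infty,\nu^*)=0$. The first equality says that $\nu^*$ is the logit response to $\mu^\infty$. The second says that $\mu^\infty$ is a best response to $\nu^*$. So $(\mu^\infty,\nu^*)$ is an MNE of (3).

Apply (17) to this MNE. The expression tends to $0$ along the subsequence, hence along the whole sequence.

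Finally, $\tilde{\mathcal L}(\mu^*-\mu^\infty,\nu_s)=0$ for all $s$. Thus $\log(\mu_t/\pi)$ has the same mean under $\mu^*$ and $\mu^\infty$, and
$$h(\mu^*)-h(\mu^\infty)=\mathrm{KL}(\mu^*\|\mu_t)-\mathrm{KL}(\mu^\infty\|\mu_t)\ge-o(1).$$
Since $\mu^*$ was arbitrary and $\nu^*$ is unique by strict concavity, $(\mu^\infty,\nu^*)$ is the maximum-entropy MNE. ∎

### A.7 Proof of Theorem 3

For bounded feedback, Lemma 1 gives $d_t\le C/\lambda_t$. For Exp3 feedback, let $g\ge0$ be the defender's estimate. By the Gibbs variational principle and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, its contribution to $d_t$ is at most
$$\mathbb E_{\mu_t}g+\lambda_t\log\mathbb E_{\mu_t}e^{-g/\lambda_t}\le\frac{\mathbb E_{\mu_t}g^2}{2\lambda_t}.$$
This has expectation at most $|\Theta|/(2\lambda_t)$, and the attacker is treated in the same way. In both cases, $\sum_{t<T}\mathbb Ed_t\le o(\sqrt T)=o(\lambda_T)$.

For each $u$, the sum $M_T(u)=\sum_{t<T}\langle g_t-F(z_t),z_t-u\rangle$ is a martingale with mean zero. By (8) and monotonicity, whenever $H(u)<\infty$,
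$$\sum_{t<T}\langle F(u),z_t-u\rangle\le\lambda_TH(u)+\sum_{t<T}d_t-M_T(u).\tag{18}$$
Since $\langle F(z_t),z_t-z^*\rangle\ge0$, we also have
$$\lambda_TD_T(z^*)\le\sum_{t<T}d_t-M_T(z^*)-\sum_{t=1}^T\tau_t\big(H(z_t)-H(z^*)\big).\tag{19}$$
Taking expectations in (18) shows that Lemma 2 applies to the deterministic sequence $\mathbb Ez_t$. Since $\mathbb EH(z_t)\ge H(\mathbb Ez_t)$, the expectation of (19) gives $\mathbb ED_T(z^*)\to0$.

With bounded feedback, $M_T(u)$ has bounded increments. Azuma's maximal inequality on dyadic blocks and the Borel–Cantelli lemma give $M_T(u)=O(\sqrt{T\log\log T})$ almost surely. Under the stronger hypothesis, this is $o(\lambda_T)$. It holds simultaneously for $z^*$ and for a countable dense set of points with finite $H$. On this event, (18) lets us apply Lemma 2 to $(z_t)$, and (19) gives $D_T(z^*)\to0$. ∎

### A.8 Proof of Theorem 4

Let $p_t$ and $q_t$ be the means of $\mu_t$ and $\nu_t$. The unique MNE is $p=q=0$. With $X_0=Y_0=0$, the dynamics are
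$$X_{t+1}=X_t-\frac{q_t}2,\qquad Y_{t+1}=Y_t+\frac{p_t}2,$$
where $p_t=\tanh(X_t/\lambda_t)$ and $q_t=\tanh(Y_t/\lambda_t')$ for $t\ge1$. Here $\sigma_t=0$, and
$$\mathcal R_t=\lambda_t\log\cosh(X_t/\lambda_t)+\lambda_t'\log\cosh(Y_t/\lambda_t').$$

**Part (i).** We have $(X_1,Y_1)\ne0$. If $(X_{t+1},Y_{t+1})=0$ for some $t\ge1$, then $X_t=q_t/2$ has the sign of $Y_t$, while $Y_t=-p_t/2$ has the sign of $-X_t$. This forces $(X_t,Y_t)=0$. Hence $\mathcal R_t>0$ for all $t\ge1$.

Suppose that $(p_t,q_t)\to(p,q)$. If $p\ne0$, then $q$ is nonzero with the sign of $p$. If $q\neq0$, then $p$ is nonzero with the sign of $-q$. Therefore $p=q=0$.

Put $U_t=X_t^2/(2\lambda_t)$ and $U_t'=Y_t^2/(2\lambda'_t)$. Then
$$\mathcal R_t=(1+o(1))(U_t+U_t'),\qquad|X_tY_t|=O(\sqrt t\,\mathcal R_t).\tag{20}$$
Expand $\mathcal R$ in $(X,Y)$ at fixed $\lambda_t,\lambda'_t$. The first-order terms cancel, and the second-order terms are
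$$(1+o(1))\Big(\frac{q_t^2}{8\lambda_t}+\frac{p_t^2}{8\lambda_t'}\Big)=\frac{k+o(1)}t(U_t+U_t').$$
To account for the change of $\lambda_t$, put $y=X/\lambda$. Then
$$\partial_\lambda\big[\lambda\log\cosh(X/\lambda)\big]=\log\cosh y-y\tanh y=-(1+o(1))\frac{y^2}2\qquad(y\to0).$$
Also $(X_{t+1}-X_t)^2/\lambda_t=O(\mathcal R_t/t)$, so $X_{t+1}^2/(2\lambda_t)=U_t+o(\mathcal R_t)$. The same holds for $Y$. Consequently,
$$\mathcal R_{t+1}-\mathcal R_t=\frac{(k-a)U_t+(k-1+a)U_t'+o(\mathcal R_t)}t.$$
Direct expansion also gives
$$X_{t+1}Y_{t+1}-X_tY_t=\tfrac12X_tp_t-\tfrac12Y_tq_t-\tfrac14p_tq_t=U_t-U_t'+o(\mathcal R_t).\tag{21}$$

Let $\hat{\mathcal R}_t=\mathcal R_t+(a-\frac12)X_tY_t/t$. By (20), $\hat{\mathcal R}_t=(1+o(1))\mathcal R_t$. The last two displays give
$$\hat{\mathcal R}_{t+1}=\Big(1+\frac{k-\frac12+o(1)}t\Big)\hat{\mathcal R}_t.$$
So convergence of $(p_t,q_t)$ implies $\mathcal R_t=t^{k-1/2+o(1)}$. With Theorem 2(i), this proves that the exponent $\kappa$ is attained when $2\le\alpha/\beta<2+4a$.

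If $\alpha/\beta>2+4a$, then $k-\frac12>a$. Convergence would give $U_t=o(\lambda_t)=o(\mathcal R_t)$, so the right side of (21) would be $-(1+o(1))\mathcal R_t$. Summing gives $|X_tY_t|\ge t^{k+1/2-o(1)}$, whereas (20) gives $|X_tY_t|\le t^{k+o(1)}$. Hence the iterates do not converge.

**Part (ii).** Now $\lambda_t=\lambda'_t=\sqrt t/c$, and the increments of $X_t$ and $Y_t$ use samples $\hat q_t,\hat p_t\in\{\pm1\}$ with conditional means $q_t,p_t$. We expand as before and use $0\le y\tanh y-\log\cosh y\le\tanh^2y$. This gives
$$\mathcal R_{t+1}-\mathcal R_t=\frac{q_t\hat p_t-p_t\hat q_t}2+\frac1{4\lambda_t}+O\Big(\frac{p_t^2+q_t^2+1/t}{\sqrt t}\Big).$$
Suppose that $(p_t,q_t)\to0$ in probability, and hence in $L^2$. The first terms form a martingale with variance $o(T)$ at time $T$, and the last terms sum to $o(\sqrt T)$ in $L^1$. Thus $\mathcal R_T/\lambda_T\to c^2/2$ in probability. But
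$$\mathcal R_T/\lambda_T=-\tfrac12\log(1-p_T^2)-\tfrac12\log(1-q_T^2)\to0$$
in probability, a contradiction. ∎
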